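# Stable single-peaked illusions in the Ring Model: a sharp criterion on the input

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ring Model describes the response of a hypercolumn of visual area V1 to an oriented stimulus. Veltz and Faugeras predicted that it has a stable tuning curve peaked 90 degrees away from the stimulus. We determine which symmetric unimodal inputs allow this when the connectivity is even and the tuning curve must have a single peak.

If the input, measured from its baseline, is log-concave, then no such curve is linearly stable, whatever the connectivity, the nondecreasing rate function and the contrast. This covers the inputs of the original prediction. Conversely, for every strictly tuned input that is not log-concave, we construct a network with a smoothed three-step rate function and a stable single peak at exactly 90 degrees.

We also construct illusions with the logistic sigmoid and a dominant first Fourier mode. They exist, at small contrast, for all sufficiently narrow copies of any compactly supported input profile that is not log-concave. After normalization, their tuning curves are arbitrarily close to a prescribed von Mises curve centered at 90 degrees.

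## Author Summary

Can a cortical circuit settle on a single orientation that is perpendicular to the one it is shown? In the Ring Model, a mirror-symmetric hill of activity can only be stable on top of the stimulus. We show that a symmetric network can also sustain asymmetric hills, and that some inputs hold them in the wrong place. Whether an input can do so in some network is decided by the concavity of its logarithm.

## Introduction

The Ring Model [1] explains orientation selectivity by the recurrent sharpening of an input from the lateral geniculate nucleus. Let $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$ be *twice* the orientation, measured from that of the stimulus. Thus $x=\pi$ is the orientation at 90 degrees. We write $\langle f\rangle$ for the mean of $f$ over $\mathbb T$, and $J\cdot f(x)=\langle J(x-\cdot)f\rangle$. In voltage form the model is

$$\dot V=-V+J\cdot S(\lambda V)+\varepsilon I-\theta,\qquad J(x)=J_0+\sum_{k=1}^N J_k\cos kx. \tag{1}$$

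The gain $\lambda$ and the contrast $\varepsilon$ are positive, and $\theta$ is a threshold. The rate function $S:\mathbb R\to[0,1]$ is smooth and nondecreasing. The usual choice is the logistic sigmoid $1/(1+e^{-v})$. Staircases are used to model the successive recruitment of groups of neurons [2].

Throughout, the input $I$ is of class $C^2$, even, nonconstant and nonincreasing on $[0,\pi]$. We absorb its baseline into $\theta$, so that $I(\pi)=0$. It is *strictly tuned* if $I'<0$ on $(0,\pi)$. It is *log-concave* if $\ell=I'/I$ is nonincreasing on the interval $\{x\in(-\pi,\pi):I(x)>0\}$.

A *tuning curve* is the activity $A=S(\lambda V)$ of a stationary solution. It is *single-peaked* if it is nonconstant and $\mathbb T$ splits into two arcs on each of which it is monotone.

Veltz and Faugeras [3] computed tuning curves for $N=1$ and $N=2$. They found one peaked at $x=\pi$, described it as stable, and named it the 90 degrees illusion. They argued that it persists for any number of modes when the first mode dominates. Their own phase equation for $N=1$ already shows that this state is unstable to rotations, in agreement with the pinning of symmetric bumps by a cosine input [1, 4]. Spurious peaks do occur in multimodal responses [5]. The remaining question is whether any Ring Model can hold a *single* peak at 90 degrees.

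For strictly tuned inputs, with $J$ and $S$ free, we prove that this is possible if and only if $I$ is not log-concave (Theorems 1 and 2). For narrow compactly supported inputs, we show that the same criterion remains sharp with the logistic sigmoid and the condition $J_1>J_k$ of [3] (Theorem 3).

## Materials and Methods

### Two conditions satisfied by stable tuning curves

The linearization of (1) at a stationary solution is $-1+JD$, where $D$ is multiplication by $\lambda S'(\lambda V)\ge0$. The finite rank operators $JD$ and $D^{1/2}JD^{1/2}$ have the same nonzero eigenvalues, which are therefore real. We call the tuning curve *stable* if they are all smaller than 1, and *unstable* if one of them exceeds 1.

**Lemma 1.** *A nonconstant stable tuning curve satisfies*

$$\langle IA'\rangle=0,\qquad \langle I'A'\rangle>0. \tag{2}$$

*The equality holds for every tuning curve. If $\langle I'A'\rangle<0$, the curve is unstable.*

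*Proof.* Multiply $V=J\cdot A+\varepsilon I-\theta$ by $A'$ and average. The product $VA'$ is the derivative of a function of $V$, and $\langle A'\,J\cdot A\rangle=0$ because $J$ is even. This gives the equality.

Next, $V'=J\cdot A'+\varepsilon I'$. With $f=D^{1/2}V'$ we get

$$\langle f\,(1-D^{1/2}JD^{1/2})f\rangle=\langle A'(V'-J\cdot A')\rangle=\varepsilon\langle I'A'\rangle .$$

Since $A'=D^{1/2}f$, we have $f\ne0$ when $A$ is nonconstant. ∎

### Turning the two conditions into a network

Conditions (2) involve neither $J$ nor $S$. We now show that they are essentially the only constraints on a single-peaked response. Consider a step function

$$B=\sum_{j=1}^M w_j\mathbf 1_{[a_j,b_j]},\qquad a_1<\dots<a_M<b_M<\dots<b_1<a_1+2\pi,$$

with $w_j>0$ and $\sum w_j=1$. Let $x_1,\dots,x_{2M}$ be the endpoints, and let $\sigma_p$ be the jump of $B$ at $x_p$. For $B$, conditions (2) read

$$\sum_p\sigma_pI(x_p)=0,\qquad \sum_p\sigma_pI'(x_p)>0. \tag{3}$$

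**Lemma 2.** *Assume (3) and fix $\varepsilon>0$. There is a model (1), with $S$ a smoothed staircase of $M$ steps, that has a stable single-peaked tuning curve. This curve equals $B$ outside arbitrarily small neighborhoods of the $x_p$, and is monotone in each of them.*

*Proof.* The scaling $(V,J,\varepsilon,\theta,\lambda)\to(cV,cJ,c\varepsilon,c\theta,\lambda/c)$ preserves tuning curves and their stability. It therefore suffices to treat one small $\varepsilon$, with $\lambda=1$ and $\theta=0$.

Move the $x_p$ slightly, so that the differences $x_p-x_q$ over ordered pairs $p\ne q$ are distinct in $\mathbb T$. None of them is then $0$ or $\pi$. By the inequality in (3), a small common rotation restores the equality in (3).

*The connectivity.* The same inequality shows that, for large $R$, the quadratic form

$$Q(\xi)=R\sum_{p<q}(\xi_p-\xi_q)^2+\sum_p\sigma_pI'(x_p)\xi_p^2$$

is positive definite. Choose a smooth odd function $G$ on $\mathbb T$ such that, for $p\ne q$,

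$$G(x_p-x_q)=\frac{\sigma_pI(x_q)-\sigma_qI(x_p)}{\sum_i\sigma_i^2},\qquad G'(x_p-x_q)=\frac R{\sigma_p\sigma_q}.$$

By (3), $\sum_q\sigma_qG(x_p-x_q)=-I(x_p)$ for each $p$.

Let $\chi\ge0$ be smooth and even, with mean 1 and $\chi(0)>0$. Take it supported in an interval around 0 whose translates by the $x_p$ are disjoint. Set $J=\chi+2\pi\varepsilon G'$ and

$$V=J\cdot B+\varepsilon I=\chi\cdot B+\varepsilon\Big(I+\sum_q\sigma_qG(\cdot-x_q)\Big).$$

Then $V(a_j)=V(b_j)=h_j$, where $h_j=w_1+\dots+w_{j-1}+w_j/2$. The function $\chi\cdot B$ takes the value $h_j$ only at these two points, and with nonzero slope. For small $\varepsilon$ the same is true of $V$. Hence $S_0(V)=B$ for the staircase $S_0=\sum_jw_j\mathbf 1_{[h_j,\infty)}$.

Replace $J$ by a uniformly close even trigonometric polynomial, of some degree $N$, keeping the finitely many values $J\cdot B(x_p)$ and $J(x_p-x_q)$. This is possible because a dense subspace is dense in every closed affine subspace of finite codimension. Since

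$$V'=\frac1{2\pi}\sum_q\sigma_qJ(\cdot-x_q)+\varepsilon I', \tag{4}$$

the function $V$ changes little in $C^1$ and keeps the properties above.

*Stability.* On trigonometric polynomials of degree at most $N$, let $\Phi_0(v)=J\cdot S_0(v+\varepsilon I)$. This map fixes $J\cdot B$. It is $C^1$ nearby because the threshold crossings are transversal, and its derivative at the fixed point is

$$v\longmapsto\frac1{2\pi}\sum_pd_p\,v(x_p)\,J(\cdot-x_p),\qquad d_p=\frac{\sigma_p}{V'(x_p)}>0 .$$

The nonzero eigenvalues are those of the symmetric matrix $\mathcal M_{pq}=\sqrt{d_pd_q}\,J(x_p-x_q)/2\pi$. For $f_p=\sigma_p\xi_p/\sqrt{d_p}$, equation (4) gives

$$f^T(1-\mathcal M)f=\sum_{p<q}\frac{\sigma_p\sigma_qJ(x_p-x_q)}{2\pi}(\xi_p-\xi_q)^2+\varepsilon\sum_p\sigma_pI'(x_p)\xi_p^2=\varepsilon Q(\xi).$$

All the eigenvalues are therefore smaller than 1.

*Smoothing.* Let $S_\nu=S_0*\rho_\nu$, where $\rho_\nu$ is a smooth probability density supported in $[-\nu,\nu]$. The corresponding map is $\Phi_\nu(v)=\int\Phi_0(v-s)\rho_\nu(s)\,ds$. It converges to $\Phi_0$ in $C^1$ near the fixed point. For small $\nu$ we obtain a stable stationary solution $V_\nu$, and $V_\nu\to V$ in $C^1$. The curve $S_\nu(V_\nu)$ equals $B$ away from the $x_p$. Near each $x_p$ it is monotone in the direction of the jump. ∎

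**Corollary.** *Every single-peaked $C^1$ function $A$ with range $[0,1]$ that satisfies (2) is a uniform limit of stable single-peaked tuning curves of models (1) with input $I$.*

*Proof.* Take $B=\frac1M\sum_{j=1}^M\mathbf 1_{\{A\ge(j-1/2)/M\}}$, which converges uniformly to $A$. The sums in (3) equal $-\int I'B$ and $-\int I''B$. By (2), a rotation of $B$ through an angle tending to 0 therefore satisfies (3). Apply Lemma 2. ∎

## Results

### No single-peaked 90 degrees illusion for log-concave inputs

**Theorem 1.** *Let $I$ be log-concave. In any model (1), a stable single-peaked tuning curve attains its maximum only at points where $I>0$. In particular it has no maximum at $\pi$.*

*If $I>0$ and $\ell$ is strictly decreasing on $(-\pi,\pi)$, every single-peaked tuning curve with a maximum at $\pi$ is unstable.*

*Proof.* Suppose that $A$ is single-peaked and has a maximum outside the interval $U=\{I>0\}$. On $U$, it is first nonincreasing and then nondecreasing. Outside $U$ we have $I=I'=0$.

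If $A'$ does not change sign on $U$, then $\langle IA'\rangle=0$ forces $A'=0$ on $U$, and so $\langle I'A'\rangle=0$. Otherwise there is $m\in U$ with $(x-m)A'(x)\ge0$ on $U$, and

$$\langle I'A'\rangle=\frac1{2\pi}\int_U\big(\ell(x)-\ell(m)\big)I(x)A'(x)\,dx\le0 .$$

Under the additional hypothesis the first case cannot occur, and this inequality is strict. Lemma 1 gives both claims. ∎

Up to scale and baseline, the inputs in [3] are $1+\cos x$ and $(1+\cos x)(4+\cos x)$. For the first, $\ell'=-1/(1+\cos x)\le-\frac12$. The second factor adds $-(1+4\cos x)/(4+\cos x)^2\le\frac13$. With either input, a single-peaked 90 degrees illusion is unstable for every $J$, $S$ and $\varepsilon$.

### Finding the illusions, case of a staircase rate function

**Theorem 2.** *Let $I$ be strictly tuned and let $x_*\in\mathbb T$. If $x_*=\pi$, assume that $I$ is not log-concave. For all $\varepsilon>0$ and $\eta\in(0,1)$, there is a model (1) with a stable single-peaked tuning curve $A$ such that*

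$$A(x_*)=1,\qquad A(x)\le\eta\ \text{ when }\ \operatorname{dist}(x,x_*)\ge\eta .$$

*Its rate function is a smoothed staircase with at most three steps.*

*Proof.* Let $x_*=\pi$. The function $\ell$ is odd, is negative on $(0,\pi)$, and fails to be nonincreasing. Hence there are $0<s<t<\pi$ with $\ell(s)<\ell(t)$. Put $r=I(t)/I(s)\in(0,1)$ and

$$B=\eta r\,\mathbf 1_{[t,\,s'+2\pi]}+\eta(1-r)\,\mathbf 1_{[t+\delta,\,\pi+2\delta]}+(1-\eta)\,\mathbf 1_{[\pi-\delta,\,\pi+\delta]} .$$

Recall that $I(\pi)=I'(\pi)=0$. At $(s',\delta)=(s,0)$, the two sums in (3) equal

$$\eta\big(I(t)-rI(s)\big)=0,\qquad \eta I(t)\big(\ell(t)-\ell(s)\big)>0 .$$

Since $I'(s)\ne0$, for small $\delta>0$ we can choose $s'$ near $s$ so that (3) holds. Apply Lemma 2.

If $|x_*|<\pi$, choose $b\in(|x_*|,\pi)$ and take $B=\eta\mathbf 1_{[-b,b']}+(1-\eta)\mathbf 1_{[x_*-\delta,x_*+\delta]}$. At $(b',\delta)=(b,0)$ the sums are $0$ and $-2\eta I'(b)>0$. Adjust $b'$ in the same way. ∎

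For a strictly tuned input, the set of possible peaks is thus completely determined. Every error below 90 degrees occurs in some network. The error of exactly 90 degrees occurs if and only if $I$ is not log-concave.

**Example.** Take the von Mises input $I=e^{\beta(1+\cos x)}-1$ and set $z=\beta(1+\cos x)$. On $(0,\pi)$ we have $-\ell=\sqrt{z(2\beta-z)}/(1-e^{-z})$. This is nonincreasing in $z$ exactly when $\beta(e^z-1-2z)\le z(e^z-1-z)$ on $(0,2\beta)$. Some network therefore has a stable single peak at 90 degrees if and only if

$$\beta>\min_{z>0,\ e^z>1+2z}\Big(z+\frac{z^2}{e^z-1-2z}\Big)\approx3.50 .$$

The threshold corresponds to a half-width at half height of about 18 degrees of orientation.

### Finding the illusions, case of the logistic sigmoid

The curves of Theorem 2 consist of a narrow peak on a low, broad pedestal, and their rate function is built for the purpose. The next construction uses the standard sigmoid and gives a bell-shaped response.

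Let $g\in C^2(\mathbb R)$ be even, compactly supported and nonincreasing on $[0,\infty)$, with $g(0)>0$. For large $\Omega$, take $I(x)=g(\Omega x)$ on $[-\pi,\pi]$. If $g$ is log-concave on $\{g>0\}$, Theorem 1 places every stable single peak within $O(1/\Omega)$ of the stimulus.

**Theorem 3.** *Assume that $g$ is not log-concave. Let $S$ be the logistic sigmoid, and let $\kappa,\eta>0$. For every sufficiently large $\Omega$ there are $\lambda>0$, $\theta>0$ and a connectivity with*

$$J_0=-1,\qquad J_1>J_k\ge0\quad(k\ge2),$$

*such that, for all sufficiently small $\varepsilon>0$, model (1) has a stable tuning curve $A$ with the following properties:*

1. *$A$ has exactly two critical points, both nondegenerate, and its maximum is within $\eta$ of $\pi$.*
2. *$\big|A(x)/\max A-e^{-\kappa(1+\cos x)}\big|<\eta$ for all $x$.*

*The number of nonzero $J_k$ depends only on $g$.*

We add a small asymmetric ripple to the potential $\kappa\cos x$. The ripple shapes the trough so that the stimulus can hold it. The difficulty is that an even connectivity does not let us prescribe the phases of the ripple. We lock them through arithmetic relations between its frequencies.

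Given a finite set $K$ of positive integers, a *relation* is a vector $r\in\mathbb Z^K$ with $\sum_kkr_k=0$. Its length is $|r|=\sum_k|r_k|$. The next two lemmas are proved in *Supporting information*.

**Lemma 3.** *If $g$ is not log-concave, there are integers $n\ge1$ and $L\ge5$, and a trigonometric polynomial*

$$h(y)=\sum_{k\in K}\alpha_k\cos(ky+\phi_k),\qquad \alpha_k>0,\quad 1\in K,\quad\phi_1=0,$$

*with the following properties.*

- **(H1)** *Each of $W_0(y)=y^2/2-h(y)$ and $W_\pi(y)=y^2/2+h(y+\pi)$ has exactly one critical point on $\mathbb R$, and it is nondegenerate.*
- **(H2)** *The function $z\mapsto\int g(ny)W_\pi(y+z)\,dy$ has a nondegenerate local maximum.*
- **(H3)** *Nonzero relations have length at least 5. The relations of length at most $L$ span the hyperplane $\sum kr_k=0$ of $\mathbb R^K$. Every relation of length at most $6L$ satisfies $r\cdot\phi\in2\pi\mathbb Z$.*

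For a large odd integer $q$, put $t=\kappa/q^2$. Let $E$ be the span of the functions $\cos lx$ and $\sin lx$ with $l\in\{1\}\cup qK$.

**Lemma 4.** *For large odd $q$ there are a kernel $\Gamma=\sum_{l\in\{1\}\cup qK}\gamma_l\cos lx$, with $\gamma_1>\gamma_{qk}>0$, and a critical point*

$$u_q(x)=\kappa\cos x+t\,h_q(qx)$$

*of the rotation invariant function*

$$\mathcal F(u)=\log\langle e^u\rangle-\tfrac12\langle u\,\Gamma^{-1}u\rangle,\qquad u\in E .$$

*Here $\Gamma^{-1}$ is the inverse of convolution by $\Gamma$ on $E$. The Hessian at $u_q$ is negative definite transversally to the rotation orbit, and $h_q\to h$ in $C^2$ as $q\to\infty$.*

*Proof of Theorem 3.* Let $q$ be an odd integer nearest to $\Omega/n$.

*Shape and pinning.* Since $u_q'=-\kappa\big(\sin x-h_q'(qx)/q\big)$, all critical points of $u_q$ lie within $O(1/q)$ of $0$ or $\pi$. As $q$ is odd,

$$\frac{\kappa-u_q(y/q)}t\to W_0(y),\qquad \frac{\kappa+u_q(\pi+y/q)}t\to W_\pi(y)$$

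in $C^2$ on bounded sets. By (H1), for large $q$ the function $u_q$ has exactly two critical points, both nondegenerate. The second limit also gives

$$\big\langle I\,e^{u_q(\cdot+\pi+z/q)}\big\rangle=e^{-\kappa}\langle I\rangle+\frac{te^{-\kappa}}{2\pi q}\Big(\int g(ny)W_\pi(y+z)\,dy+o(1)\Big),$$

in $C^2$ on bounded sets of $z$. By (H2), the function

$$P(\varphi)=\langle I\,e^{u_q(\cdot+\varphi)}\rangle/\langle e^{u_q}\rangle$$

has a nondegenerate local maximum at some $\varphi_*=\pi+O(1/q)$. From now on $\Omega$ and $q$ are large and fixed.

*Passing to the sigmoid.* Put $\Sigma_\nu(v)=\nu^{-1}\log(1+\nu e^v)$ and $\Sigma_0(v)=e^v$. For $\nu,\zeta,\epsilon\ge0$, define

$$\mathcal F_{\nu,\zeta,\epsilon}(u)=\min_{c\in\mathbb R}\Big[\big\langle\Sigma_\nu(c+u+\epsilon I)\big\rangle-c+\frac\zeta2c^2\Big]-\frac12\langle u\,\Gamma^{-1}u\rangle .$$

Then $\mathcal F_{0,0,0}=1+\mathcal F$. The bracket has positive second derivative in $c$. By the implicit function theorem, the minimizer and the minimum are smooth in $(u,\nu,\zeta,\epsilon)$, for $u$ near the orbit of $u_q$ and small parameters.

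At $\epsilon=0$ the function is rotation invariant, so the nondegenerate circle of maxima persists for small $\nu$ and $\zeta$. Along this circle,

$$\partial_\epsilon\mathcal F_{\nu,\zeta,\epsilon}\big|_{\epsilon=0}=\langle I\,\Sigma_\nu'(c+u)\rangle=:\tilde P(\varphi),$$

and $\tilde P\to P$ in $C^2$ as $\nu,\zeta\to0$. Fix small positive $\nu$ and $\zeta$ with $\log(1/\nu)>1/\zeta$.

For small $\epsilon$, maximize transversally to the circle. What remains is a function of $\varphi$ equal to $\mathrm{const}+\epsilon\tilde P+O(\epsilon^2)$ in $C^2$. Hence, for all small $\epsilon>0$, the function $\mathcal F_{\nu,\zeta,\epsilon}$ has a critical point $u$ near $u_q(\cdot+\varphi_*)$ with negative definite Hessian.

Write $v=c+u+\epsilon I$ and $A=\nu\Sigma_\nu'(v)=S(v+\log\nu)$. The critical point equations are

$$u=\nu^{-1}\Gamma\cdot A,\qquad \zeta c=1-\nu^{-1}\langle A\rangle .$$

They say that $V=(v+\log\nu)/\lambda$ is a stationary solution of (1), with

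$$\lambda=\frac1{\zeta\nu},\qquad J=-1+\zeta\Gamma,\qquad\varepsilon=\frac\epsilon\lambda,\qquad\theta=\frac{\log(1/\nu)-1/\zeta}\lambda>0 .$$

The function $v-c$ is as close as we wish to $u_q(\cdot+\varphi_*)$ in $C^2$, and $A=\nu e^v(1+O(\nu))$. Properties 1 and 2 follow.

*Stability.* Let $d=\Sigma_\nu''(v)>0$. Negativity of the Hessian means that

$$\min_{c_1}\big[\langle d(u_1+c_1)^2\rangle+\zeta c_1^2\big]<\langle u_1\Gamma^{-1}u_1\rangle\qquad\text{for all }u_1\in E\setminus\{0\}. \tag{5}$$

We have $JDf=\Gamma\cdot(df)-\zeta^{-1}\langle df\rangle$. Suppose that $JDf=\sigma f$ with $\sigma\ge1$. Then $f=c_1+u_1$ with $c_1\in\mathbb R$ and $u_1\in E$, and

$$\sigma u_1=\Gamma\cdot(df),\qquad \langle df\rangle+\sigma\zeta c_1=0 .$$

The second equation says that $c_1$ minimizes $c'\mapsto\langle d(u_1+c')^2\rangle+\sigma\zeta c'^2$. Therefore

$$\sigma\langle u_1\Gamma^{-1}u_1\rangle=\langle df^2\rangle+\sigma\zeta c_1^2\le\sigma\min_{c'}\big[\langle d(u_1+c')^2\rangle+\zeta c'^2\big].$$

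By (5), $u_1=0$, and then $f=0$. All the eigenvalues are smaller than 1. ∎

**Remark.** For small $\zeta$ this connectivity is negative everywhere. At a fixed contrast, local excitation can be added. Convolution by $\chi_m=(1+\cos x)^m/\langle(1+\cos x)^m\rangle$ has norm at most 1 on $C^2$ and on $L^2$. By the implicit function theorem, the stable illusion survives the addition to $J$ of a small positive multiple of $\chi_m$, uniformly in $m$. For large $m$, the new kernel is positive at 0 and negative outside a small neighborhood of 0. It still satisfies $J_1>J_k\ge0$, because the cosine coefficients of $\chi_m$ are nonnegative and nonincreasing for $k\ge1$.

## Discussion

Illusory single peaks are necessarily asymmetric. Suppose that a tuning curve $A$ is a nonconstant, nonincreasing function of the distance to a point $x_*\in(0,\pi]$. If $x_*=\pi$, then $I'A'\le0$. If $x_*<\pi$, each $s\in(0,\pi)$ is strictly closer to $x_*$ than $-s$ is. The equality in (2) then forces $A(s)=A(-s)$, and hence $A'(\pm s)=0$, wherever $I'(s)\neq0$. In both cases the inequality in (2) fails. An analysis restricted to symmetric bumps cannot find these states.

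Several of our tools are classical. Testing stability on the translation mode is standard for ring attractors [4, 6], as is the reduction to a group orbit under weak symmetry breaking [7]. The reduction to threshold crossings in Lemma 2 is Amari's [8], and Cihak and Kilpatrick [2] applied it to even bumps with staircase rates. The sign argument in Theorem 1 is the one behind Ibragimov's theorem, that convolution by a density on the line preserves unimodality exactly when the density is log-concave [9]. A periodic analogue is in [10]. Choosing phases that respect all short relations is the idea of a Freiman homomorphism [11].

The convolution theorems allow an arbitrary unimodal profile. Here the profile must be a stable state of a network with even connectivity, and Lemmas 2–4 supply such networks. To our knowledge, these are the first stable single-peaked 90 degrees illusions under a static, symmetric, unimodal input.

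The networks are specially designed. In Theorem 2 the signs and relative sizes of the $J_k$ are not controlled. In Theorem 3 the input is narrow, the firing rates are low, and the admissible contrasts and stability margins may be extremely small. We do not know whether the logistic sigmoid suffices for every fixed input that is not log-concave.

## Conclusion

With the inputs for which it was proposed, the single-peaked 90 degrees illusion cannot be stabilized by any choice of even connectivity, rate function or constant contrast in (1). For strictly tuned inputs, log-concavity is the only obstruction common to all these models. For sufficiently narrow copies of a compactly supported profile, it remains the only one when the sigmoid is logistic and the first mode dominates.

## Supporting information

### Construction of the ripple: proof of Lemma 3

*A trough that the input can hold.* Choose $y_1<y_0<y_2$ in $\{g>0\}$ with $(g'/g)(y_1)<(g'/g)(y_2)$. Let $\chi_1,\chi_2\ge0$ be smooth and supported close to $y_1$ and $y_2$ respectively, with $\int g\chi_i=1$. Then $\int g'(\chi_2-\chi_1)>0$. For large $C$, the function

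$$f(y)=y-y_0+C(\chi_2-\chi_1)+y_0\Big(\int g\Big)\chi_2$$

has a single zero, which is simple. It satisfies $\int gf=0$ and $\int g'f>0$.

Let $C_1=\sup|y-f(y)|$, and take $T>C_1+1$ with $\operatorname{supp}g\subset(-T,T)$. Extend $y-f(y)$ from $[-T,T]$ to a smooth antiperiodic function bounded by $C_1$. Approximate it in $C^1$ by a Fourier partial sum. This sum has no constant term, so it is the derivative of a function

$$H(y)=\sum_{j=1}^M\beta_j\cos(\omega_jy+\vartheta_j),\qquad\beta_j,\omega_j>0 .$$

Put $W=y^2/2-H$. Then $W'$ does not vanish outside $[-T,T]$, and is $C^1$-close to $f$ inside. So $W$ has exactly one critical point, which is nondegenerate.

The function $z\mapsto\int g(y)W(y+z)\,dy$ has a nondegenerate local maximum near 0. Indeed, its derivative is $C^1$-close near 0 to $\int g(y)f(y+z)\,dy$, which vanishes at 0 with slope $-\int g'f<0$.

Both properties survive small changes of $\omega_j$ and $\vartheta_j$, since critical points stay in the bounded set $|y|\le\sum\beta_j\omega_j$. We may therefore assume that

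$$\omega_j=c_j/p_j,\qquad\vartheta_j\in(2\pi/p_j)\mathbb Z,$$

where the $p_j\ge5$ are distinct primes and $c_j$ is odd and not divisible by $p_j$.

*The frequencies.* Put

$$\Pi=\prod_jp_j,\qquad Q=\Pi+1,\qquad L=\max\Big(Q+1,\ \max_j(p_j+2c_j)\Big).$$

Let $C_0=6L\max_j\omega_j$, and choose an integer $G$ with $(6L+C_0)Q^{-G}<1/\Pi$. Set $m=(6L+1)G$ and $n=Q^m-1$. Since $n$ is an odd multiple of $\Pi$, each $n\omega_j$ is an odd integer. Define

$$h(y)=n^{-2}H(ny)+\tau\sum_{i=0}^m\cos(Q^iy).$$

At $\tau=0$ we have $W_0(y)=W_\pi(y)=n^{-2}W(ny)$. Hence (H1) and (H2) hold for small $\tau>0$.

*The relations.* Suppose that integers $s_i,r_j$ satisfy

$$\sum_{i=0}^ms_iQ^i+(Q^m-1)\rho=0,\qquad\rho=\sum_jr_j\omega_j,\qquad\sum|s_i|+\sum|r_j|\le6L. \tag{6}$$

We claim that $p_j$ divides $r_j$ for every $j$.

At most $6L$ of the $s_i$ are nonzero. So there is an integer $e\in[G,m]$ with $s_i=0$ for $e-G\le i<e$. Dividing (6) by $Q^e$ shows that $\rho Q^{m-e}$ is within $(6L+C_0)Q^{-G}<1/\Pi$ of an integer. Now $\rho\in\Pi^{-1}\mathbb Z$ and $Q\equiv1\pmod\Pi$, so $\rho Q^{m-e}\equiv\rho\pmod1$. Thus $\rho$ is an integer, and the claim follows because the primes are distinct.

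The claim gives $r\cdot\phi\in2\pi\mathbb Z$ for all relations of length at most $6L$.

If the length in (6) is at most 4, the claim forces every $r_j$ to vanish. The first nonzero $s_i$ would then be a multiple of $Q\ge6$, so every $s_i$ vanishes too. In particular, the $m+1+M$ frequencies are distinct.

Finally, the $m+M$ relations

$$Q\cdot Q^i-Q^{i+1}=0\quad(0\le i<m),\qquad p_j\cdot(n\omega_j)-c_j\cdot Q^m+c_j\cdot1=0\quad(1\le j\le M)$$

are linearly independent and have length at most $L$. This proves (H3). ∎

### Locking the phases: proof of Lemma 4

We remove rotations by setting the coefficient of $\sin x$ to zero. On this hyperplane of $E$ we use the local coordinates $(a,b,\xi,\psi)$ given by

$$u=a\cos x+t\sum_{k\in K}b_k\cos\big(k(qx+\psi)+\phi_k+\xi_k\big),\qquad\xi_1=0 .$$

All estimates below are evaluated at $a=\kappa$ and $b=\alpha$, in the box

$$|\xi|\le t^{2L},\qquad|\psi|\le t^{1/4}. \tag{7}$$

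Constants depend only on $h$ and $\kappa$.

Let $\mathcal B_s$ be the modified Bessel functions, defined by $e^{z\cos x}=\sum_s\mathcal B_s(z)e^{isx}$. We use the following standard facts for $z>0$ [12]. We have $\mathcal B_{-s}=\mathcal B_s>0$, and $\mathcal B_s(z)$ is of order $z^{|s|}$ as $z\to0$. For $s\ge0$,

$$\mathcal B_{s+1}\le\frac z{2(s+1)}\mathcal B_s,\qquad\mathcal B_s'=\mathcal B_{s+1}+\frac sz\mathcal B_s. \tag{8}$$

Also $\mathcal B_0(z)=\prod_i(1+z^2/j_i^2)$ with real $j_i$. Hence $\mu(z)=(\log\mathcal B_0)'(z)/z$ is positive, satisfies $\mu'<0$, and equals $\frac12-\frac{z^2}{16}+O(z^4)$.

*Expansion.* Let $Y_s(b,\xi)$ be the Fourier coefficients of $\exp\big(t\sum_kb_k\cos(ky+\phi_k+\xi_k)\big)$. Then

$$Z:=\langle e^u\rangle=\sum_s\mathcal B_{sq}(a)\,e^{is\psi}\,Y_s .$$

Define $\mathcal R$ by $\log Z=\log\mathcal B_0(a)+\log Y_0+\mathcal R$. Only $\mathcal R$ depends on $\psi$.

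Put $\delta=t\,\mathcal B_q(\kappa)/\mathcal B_0(\kappa)$. By (8), $\delta$ is smaller than every power of $t$, and $\mathcal B_{sq}(\kappa)\le(\kappa/2q)^{(|s|-1)q}\mathcal B_q(\kappa)$ for $s\neq0$. Moreover $Y_0=1+O(t^2)$ and $Y_{\pm1}=tb_1/2+O(t^2)$. It follows that

$$\mathcal R=\delta\big(\alpha_1\cos\psi+O(t)\big). \tag{9}$$

This expansion may be differentiated twice in $\psi$. By (8), all derivatives of $\mathcal R$ of order at most two in $(a,b,\xi,\psi)$ are $O(q^2\delta)$.

Next, $Y_0$ is the sum over all relations $r$ of $e^{ir\cdot(\phi+\xi)}\prod_k\mathcal B_{r_k}(tb_k)$. By (H3), with errors measured in $C^2$,

$$\log Y_0=\log Y+O(t^{6L}),\qquad Y=\sum_{\substack{r\text{ relation}\\|r|\le6L}}\cos(r\cdot\xi)\prod_k\mathcal B_{r_k}(tb_k), \tag{10}$$

$$\log Y=\sum_k\log\mathcal B_0(tb_k)+O(t^5). \tag{11}$$

The function $Y$ is even in $\xi$, and all its cosines exceed $\frac12$ in the box (7). A vector $\xi$ orthogonal to all relations of length at most $L$ is proportional to $(k)_{k\in K}$, and so vanishes if $\xi_1=0$. Hence, for some $c>0$,

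$$\partial_\xi^2\log Y\le\frac{\partial_\xi^2Y}Y\le-c\,t^L,\qquad\partial_b\partial_\xi\log Y=O(|\xi|)=O(t^{2L}), \tag{12}$$

where the inequalities are between quadratic forms.

*The critical point.* Maximize $\log Z$ over the box (7), keeping $a=\kappa$ and $b=\alpha$.

- If $|\xi|=t^{2L}$, replacing $\xi$ by 0 increases $\log Z$ by at least $\frac c2t^{5L}-O(t^{6L})$, by (9), (10) and (12).
- If $|\psi|=t^{1/4}$, replacing $\psi$ by 0 increases $\log Z$ by $\delta\big(\frac12\alpha_1t^{1/2}+O(t)\big)$, by (9).

For large $q$ the maximum is therefore interior. It defines $u_q$, and (7) gives $h_q\to h$.

In our coordinates,

$$\mathcal F=\log Z-\frac{a^2}{2\gamma_1}-\sum_k\frac{t^2b_k^2}{2\gamma_{qk}} .$$

We make $u_q$ a critical point by defining, at $u_q$,

$$\frac1{\gamma_1}=\frac{\partial_a\log Z}\kappa=\mu(\kappa)+o(1),\qquad\frac1{\gamma_{qk}}=\frac{\partial_{b_k}\log Z}{t^2\alpha_k}=\frac12+o(1).$$

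Since $0<\mu(\kappa)<\frac12$, we get $\gamma_1>\gamma_{qk}>0$.

*The Hessian.* These definitions, together with (10) and (11), give

$$\partial_a^2\mathcal F=\kappa\mu'(\kappa)+o(1),\qquad\partial_b^2\mathcal F=-\frac{t^4}8\operatorname{diag}(\alpha_k^2)+O(t^5).$$

By (10) and (12), $\partial_\xi^2\mathcal F\le-\frac c2t^L$, and the mixed blocks between $a$, $b$ and $\xi$ are $O(t^{2L})$. The Hessian in $(a,b,\xi)$ is therefore at most $-c't^L$ for some $c'>0$.

By (9), $\partial_\psi^2\mathcal F\le-\alpha_1\delta/2$, and the other entries involving $\psi$ are $O(q^2\delta)$. The Schur complement in the direction $\psi$ is at most

$$-\alpha_1\delta/2+O(q^4\delta^2t^{-L}).$$

This is negative for large $q$, because $\delta$ is smaller than every power of $t$. The Hessian on the hyperplane is negative definite. ∎
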